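# A SHORT PROOF OF THE GENERALIZED 100 SWISS FRANCS CONJECTURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A maximum likelihood estimate for a table of counts $(u_{ij})$ is a probability matrix $P=(p_{ij})$ at which $\prod_{i,j}p_{ij}^{u_{ij}}$ is largest within a given model. Our model is the set $\mathcal M_n$ of nonnegative $n\times n$ matrices that have rank at most 2 and entry sum 1. Our tables have one value $s>0$ on the diagonal and another value $t>0$ off it, so the likelihood function is

$$L_{s,t}(P)=\prod_{i=1}^n p_{ii}^{\,s}\times\prod_{i\ne j}p_{ij}^{\,t}.$$

We find all of its maximizers on $\mathcal M_n$ by an elementary argument. Section 2 treats $s>t$, and Section 3 observes that the same argument covers $s<t$.

## 2. The Generalized 100 Swiss Francs Conjecture

Sturmfels offered 100 Swiss francs for the case $n=4$, $s=4$, $t=2$. Zhu, Jiang and Gao solved it in [5] and proposed the following extension as their Conjecture 11.

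**Conjecture 1.** *For integers $0<t<s$, the maximum of $L_{s,t}$ on $\mathcal M_4$ is attained at*

$$\frac{1}{4s+12t}\begin{pmatrix}\frac{s+t}2&\frac{s+t}2&t&t\\ \frac{s+t}2&\frac{s+t}2&t&t\\ t&t&\frac{s+t}2&\frac{s+t}2\\ t&t&\frac{s+t}2&\frac{s+t}2\end{pmatrix}.$$

The main theorem of Merberg [4] is that this holds for $1<s/t<M$, where $M\approx2.761$ is a root of a polynomial of degree seven. Hauenstein, Rodriguez and Sturmfels [2, Theorem 4.4] proved Conjecture 1 by certified numerical computation. A related problem with $t=0$, for stochastic matrices of any bounded rank, was solved by Lavi [3].

We prove the following statement. For $n=4$ it gives Conjecture 1, and hence Merberg's theorem. For general $n$ it gives Conjecture 12 of [5], of which we know no earlier proof.

**Theorem 1.** *Let $n\ge2$ and let $0<t<s$ be real. The maximizers of $L_{s,t}$ on $\mathcal M_n$ are exactly the matrices obtained by splitting $\{1,\dots,n\}$ into two classes, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and setting*

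$$p_{ij}=\frac{1}{ns+n(n-1)t}\times\begin{cases}t+\frac{s-t}{k}&\text{if $i,j$ lie in the same class, of size $k$,}\\ t&\text{otherwise.}\end{cases}$$

The setup comes from [5]. Lemma 1, equation (1) and the sign statement in Lemma 2 are found there for $s=2t$ (see also [1] for earlier results on the ordering), and we reprove them. The new step is Lemma 3, which compares two likelihood equations term by term. It replaces the elimination, polynomial estimates and root counting of [4, 5]. A single concave function then replaces the case analysis of sign patterns.

Put $\alpha=s/t-1$ and rescale all matrices to have entry sum $n^2$. We must maximize

$$F(P)=\frac1t\log L_{s,t}(P)=\sum_{i,j}\log p_{ij}+\alpha\sum_i\log p_{ii}.$$

By compactness $L_{s,t}$ has a maximizer. Fix one and call it $P$. Its entries are positive, because the all-ones matrix $J$ has positive likelihood. Transposing $P$, or applying one permutation to both its rows and its columns, gives another maximizer.

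**Lemma 1.** *We have $p_{ij}=1+\alpha a_ib_j$ for nonzero vectors $a,b$ with $\sum a_i=\sum b_i=0$. After relabeling the indices, $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$.*

*Proof.* Let $r_i$ be the row sums. Multiplying row $i$ by $n/r_i$, for every $i$, preserves the constraints and adds $(n+\alpha)\sum_i\log(n/r_i)$ to $F$. By the AM–GM inequality this is positive unless every $r_i=n$. So all row sums equal $n$, and likewise all column sums.

The column space of $P$ therefore contains $\mathbf 1=(1,\dots,1)^T$. The columns of $P-J$ lie in this space and are orthogonal to $\mathbf 1$, so $P-J$ has rank at most 1. It is not zero, since the choice $a=b=(\varepsilon,-\varepsilon,0,\dots,0)$ gives $F=2\alpha^2\varepsilon^2+O(\varepsilon^4)>0=F(J)$ for small $\varepsilon>0$. Thus $P-J=\alpha ab^T$ with $a,b\ne0$, and the row and column sums give $\sum a_i=\sum b_i=0$.

Swapping columns $i$ and $j$ adds $\alpha\log\frac{p_{ij}p_{ji}}{p_{ii}p_{jj}}$ to $F$, and this cannot be positive. Since

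$$p_{ii}p_{jj}-p_{ij}p_{ji}=\alpha(a_i-a_j)(b_i-b_j),$$

we get $(a_i-a_j)(b_i-b_j)\ge0$. Ordering the indices by decreasing $a_i+b_i$ thus orders both vectors. $\square$

**Lemma 2.** *For every $i$,*

$$\sum_j\frac{b_j}{p_{ij}}+\frac{\alpha b_i}{p_{ii}}=0\tag{1}$$

*and*

$$b_i=a_i\sum_j b_j^2\,\frac{p_{ii}}{p_{ij}}.\tag{2}$$

*In particular, $a_i$ and $b_i$ are both positive, both negative or both zero.*

*Proof.* Since $\sum b_j=0$, a small change of $a_i$ in $J+\alpha ab^T$ preserves the constraints. Hence $\partial F/\partial a_i=0$, which is (1). Substituting $b_j/p_{ij}=b_j-\alpha a_ib_j^2/p_{ij}$ in the sum and using $\sum b_j=0$ gives (2). The sum in (2) is positive because $b\neq0$. $\square$

We now come to the main step.

**Lemma 3.** *If $a_i>0$, then $(a_i,b_i)=(a_1,b_1)$. If $a_i<0$, then $(a_i,b_i)=(a_n,b_n)$.*

*Proof.* Let $a_i>0$, so that $a_1\ge a_i>0$ and $b_1\ge b_i>0$. For every $j$,

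$$p_{11}p_{ij}-p_{1j}p_{i1}=\alpha(a_1-a_i)(b_1-b_j)\ge0,\qquad p_{i1}-p_{ii}=\alpha a_i(b_1-b_i)\ge0.$$

Therefore

$$\frac{p_{11}}{p_{1j}}\ \ge\ \frac{p_{i1}}{p_{ij}}\ \ge\ \frac{p_{ii}}{p_{ij}},$$

and the second inequality is strict unless $b_i=b_1$. Multiply by $b_j^2$ and sum over $j$. By (2),

$$\frac{b_1}{a_1}\ge\frac{b_i}{a_i},\qquad\text{strictly unless }b_i=b_1.$$

The same argument for $P^T$, which exchanges $a$ and $b$, gives

$$\frac{a_1}{b_1}\ge\frac{a_i}{b_i},\qquad\text{strictly unless }a_i=a_1.$$

These two inequalities between positive numbers multiply to $1\ge1$, so neither is strict. This proves the first claim. For the second, replace $(a,b)$ by $(-a,-b)$ and reverse the order of the indices. $\square$

*Proof of Theorem 1.* Let $a$ have $k$ positive and $l$ negative entries, so that $k,l\ge1$ and $k+l\le n$. By Lemmas 2 and 3, $ka_1+la_n=0=kb_1+lb_n$, whence $a_1b_n=a_nb_1$. So $P$ has the block form

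$$P=\begin{pmatrix}x&1&z\\1&1&1\\z&1&y\end{pmatrix},$$

with constant blocks whose row and column sizes are $k$, $n-k-l$ and $l$. Equation (1) for $i=1$ reads $(k+\alpha)b_1/x=kb_1/z$, and the case $i=n$ is similar. The first row sum gives $kx+lz=k+l$. Hence

$$x=\Big(1+\frac\alpha k\Big)z,\qquad y=\Big(1+\frac\alpha l\Big)z,\qquad z=\Big(1+\frac{\alpha}{k+l}\Big)^{-1}.\tag{3}$$

Substituting into $F(P)=k(k+\alpha)\log x+l(l+\alpha)\log y+2kl\log z$, we obtain

$$F(P)=h(k)+h(l)-h(k+l),\qquad\text{where } h(u)=u(u+\alpha)\log\Big(1+\frac\alpha u\Big).\tag{4}$$

With $w=1+\alpha/u$, differentiation gives

$$h'(u)=(2u+\alpha)\log w-\alpha,\qquad h''(u)=2\log w-w+\frac1w=-\int_1^w\Big(1-\frac1v\Big)^2dv.\tag{5}$$

Since $w>1$, the function $h$ is strictly concave. Thus $h(k)-h(k+l)$ is strictly increasing in $k$, and

$$F(P)\le h(n-l)+h(l)-h(n)\le h(\lceil n/2\rceil)+h(\lfloor n/2\rfloor)-h(n).$$

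Equality throughout holds only if $\{k,l\}=\{\lceil n/2\rceil,\lfloor n/2\rfloor\}$. For these sizes the matrix defined by (3) is positive, has row sums $n$ and has only two distinct rows. It therefore satisfies the constraints, and it attains the bound by (4). So the maximizers are exactly this matrix and its relabelings. Dividing by $n^2$ gives the stated form, because $z/n^2=t/(ns+n(n-1)t)$. $\square$

## 3. Smaller Counts on the Diagonal

The same argument proves Conjecture 13 of [5], which concerns $0<s\le t$. For $s=t$ the uniform matrix is optimal by the AM–GM inequality. The remaining case is as follows.

**Theorem 2.** *Let $n\ge2$ and let $0<s<t$ be real. The maximizers of $L_{s,t}$ on $\mathcal M_n$ are exactly the matrices such that, for some $i\ne j$,*

$$p_{ii}=p_{jj}=\frac{2s}{n^2(s+t)},\qquad p_{ij}=p_{ji}=\frac{2t}{n^2(s+t)},$$

*and all other entries equal $1/n^2$.*

*Proof.* Now $-1<\alpha<0$. The proofs of Lemmas 1 and 2 are unchanged. In the proof of Lemma 3 every displayed inequality is reversed, and the conclusion is the same. So (3) and (4) hold for every maximizer. For $u\ge1$ we have $0<w<1$, so $h$ is strictly convex on $[1,\infty)$ by (5). Hence (4) is strictly decreasing in both $k$ and $l$, and is largest only at $k=l=1$. There (3) gives $x=y=2s/(s+t)$ and $z=2t/(s+t)$. This positive matrix has row sums $n$, and its rank is at most 2 because each middle row is the average of the first and last rows. Dividing by $n^2$ completes the proof. $\square$
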